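\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{rmk}{\textbf{Remark}}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\err}{\mathrm{err}}

\title{\LARGE\bf Sharp Thresholds and Optimal Error Rates in Community Detection\\ for Gossip Dynamics with Stubborn Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the community structure of a gossip process can be learned from the first $t$ steps of one trajectory. The network has $n$ agents, $K$ communities, and an unknown block matrix of communication probabilities. Let $m$ be the number of agents that initially differ from the most common state, $\lambda$ the rate at which disagreement spreads, and $D$ a Chernoff--Hellinger divergence. Under regularity conditions, no estimator beats trivial guessing before about $t_0=\lambda^{-1}\log(n/m)$. At time $t_0+\alpha D^{-1}\log n$, the least possible number of misclassified regular agents is $n^{1-\alpha+o(1)}$ for $0<\alpha<1$, and zero for $\alpha>1$. An online polynomial-time algorithm attains these bounds, even if states are sampled only every $n^{o(1)}$ steps. It needs neither different stubborn-state averages across communities nor side information. For a fixed network we give a necessary and sufficient condition for almost sure recovery. An example shows that the earlier time-average rule can fail at times far beyond the threshold.
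\end{abstract}

\section{INTRODUCTION}

When a network is observed, the limits of community detection are known precisely for stochastic block models \cite{abh,as}. Often one sees only the states of a process running on the network. Blind community detection \cite{wai,schaub} treats this situation using several realizations of the process. A discussion in a social group, however, produces just one trajectory.

Xing, He, Fang, and Johansson \cite{xing20} posed the one-trajectory problem for gossip dynamics with stubborn agents \cite{acemoglu} and two communities. Their main theorem says that clustering time averages recovers the communities in finite time, and that a companion estimator of the communication probabilities converges almost surely. It has two hypotheses besides the block structure:
\begin{itemize}
\item[(S)] both communities contain stubborn agents, and the two averages of their states differ;
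\item[(P)] for each stubborn agent, a regular agent of the same community is known.
\end{itemize}
The journal version \cite{xing23} keeps (S) and (P), and adds an exponential bound on the failure probability and a convergence rate. Xing and Johansson \cite{xj23} obtain almost exact recovery on a graph sampled from a block model, when links within communities are more likely than links between them by an unbounded factor. In the protocols of \cite{becchetti,mmm}, the initial states or the updates are designed for detection. To our knowledge, none of these works determines the optimal observation time or error rate.

We differ from \cite{xing20,xing23} in two ways. First, we use changes of state instead of time averages. Remark~1 of \cite{xing20} notes that a change can reveal who communicated, but does not pursue this. The obstacle is that a meeting between agents with equal states leaves no trace, so the process censors its own data. Second, we prove matching lower bounds. They show that this censoring changes the leading constant of the recovery time.

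The contributions are the following.

1. We find, for every initial state, the time at which ties between regular agents become rare (Theorem~\ref{thm:ties}).

2. For a fixed network with any number of communities, we replace (S) and (P) by necessary and sufficient conditions (Theorem~\ref{thm:fixed}).

3. For large networks, we find the sharp time at which learning starts, the optimal error exponent afterwards, and the sharp threshold for exact recovery (Theorem~\ref{thm:main}). We also recover the labels of stubborn agents (Theorem~\ref{thm:all}).

Several tools are borrowed. The divergence, the scheme of rough clustering followed by likelihood tests, and the exchange argument for lower bounds come from \cite{abh,as}. Optimal error rates for observed graphs are due to \cite{zz,yp}. Our rough clustering uses Grothendieck's inequality as in \cite{gv}, with the max-norm constraint of \cite{ss}. The initial spread of disagreement resembles rumor spreading \cite{pittel}.

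\textbf{Notation and definition.} Logarithms are natural. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$, and a.s.\ means almost surely. The symbols $O_P,o_P$ denote orders in probability. The positive constants $c,C$ may change from line to line and depend only on $K$ and on $c_0$ in Assumption~\ref{a2}. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean and Frobenius norms are $\|\cdot\|$, and $\|A\|_{\infty\to1}$ is the maximum of $y^TAz$ over vectors with entries in $[-1,1]$.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the results. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes. The theorems are proved in the Appendix.

\section{PROBLEM FORMULATION}\label{sec:problem}

The set $\V$ of $n$ agents is split into known sets $\V_r$ and $\V_s$ of regular and stubborn agents, of sizes $n_r$ and $n_s\ge0$. Agent $i$ has an unknown label $\C(i)\in\{1,\dots,K\}$. The regular agents with label $k$ form the set $\V_{rk}$, of size $n_{rk}$. For an unknown symmetric matrix $\Omega=[\omega_{kl}]$, let $w_{ij}=\omega_{\C(i)\C(j)}$, with $\sum_{i,j}w_{ij}=1$.

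At each step an ordered pair $(i,j)$ is drawn with probability $w_{ij}$, independently of the past, and
\begin{equation}\label{eq:model}
x_a(t+1)=\begin{cases}\frac12(x_i(t)+x_j(t)),&a\in\{i,j\}\cap\V_r,\\ x_a(t),&\text{otherwise.}\end{cases}
\end{equation}
Put $p_{ij}=2w_{ij}$, so that distinct agents meet with probability $p_{ij}$. Let $\F_t$ be generated by the first $t$ draws. The model of \cite{xing20} is the case $K=2$, $\omega_{11}=\omega_{22}=w_s$, $\omega_{12}=w_d$.

A \emph{class} is a maximal set of stubborn agents with a common state. It is \emph{pure} if its members have the same label. Let $J$ be the number of classes. A \emph{unit} $u$ is a class or a single regular agent; it has a size $|u|$ and a state $x_u$. Set
\[
p^k_u=\sum_{j\in u}2\omega_{k\C(j)},\qquad p_{iu}=p^{\C(i)}_u .
\]
The error $\err$ of an estimate is the number of misclassified regular agents, minimized over permutations of the labels.

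\textbf{Problem.} The states are observed at the sampling times $0,h,2h,\dots$ up to $t$. Find the least achievable error, and estimate $\C$ and $\Omega$.

The observation model of \cite{xing20} is $h=1$.

\section{MAIN RESULTS}\label{sec:main}

We first study ties in \eqref{eq:model}, and then build the algorithms on this analysis.

\subsection{Model Analysis}

\begin{asmp}\label{a1}
The matrix $\Omega$ has positive entries and distinct rows, and $n_{rk}\ge2$ for all $k$. The state $x(0)$ is deterministic and is not a consensus, that is, its entries are not all equal.
\end{asmp}

Statements about large $n$ concern a sequence of models, in which $\Omega$ and $x(0)$ vary with $n$.

\begin{asmp}\label{a2}
The number $K\ge2$ is fixed. For some constant $c_0>0$ and all $k,l$, we have $n_{rk}\ge c_0n$ and $c_0\le n^2\omega_{kl}\le1/c_0$. For $k\ne l$, we have $\max_an^2|\omega_{ka}-\omega_{la}|\ge c_0$.
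\end{asmp}

Let $v$ be a most common entry of $x(0)$, and let $m=|\{i\in\V:x_i(0)\ne v\}|\ge1$. Let $\lambda\asymp1/n$ be the Perron root of $[p_{ij}]_{i,j\in\V_r}$. Define
\begin{equation}\label{eq:t0}
t_0=\frac{\log(n/m)}{\lambda},\qquad
t_1=\max\Big\{0,\Big\lfloor t_0-\frac{2\log\log n}{\lambda}\Big\rfloor\Big\},\qquad
\bar t=n\log^2n .
\end{equation}
Thus $t_0-t_1=O(n\log\log n)$. Let $M(t)$ be the largest number of regular agents with a common state at time $t$.

\begin{thm}\label{thm:ties}(Breaking of ties)
Suppose Assumptions \ref{a1} and \ref{a2} hold, $0<\eta\le1/\log n$, and $\log(1/\eta)=o(\log n)$. There are a deterministic $t_2=t_0+o(n\log n)$ and a constant $C_1$ such that the following hold w.h.p.\\
(i) If $t_1>0$, all but at most $n/\log n$ agents keep the state $v$ up to time $t_1$.\\
(ii) $M(t)\le\eta^2n$ for $t_2\le t\le\bar t$.\\
(iii) If $s\le t\le\bar t$ and $M(s)\le\eta^2n$, then $M(t)\le C_1\eta n$.
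\end{thm}

So almost all meetings of regular agents are invisible until shortly before $t_0$, and almost all are visible shortly afterwards. No genericity of $x(0)$ is required, although averaging can create new ties as well as break old ones.

\subsection{Community Detection Algorithms}

Given consecutive observations $x$ and $x'$, group the agents with $x_i'\ne x_i$ by their new state. A group $\{i,j\}$ yields the \emph{records} $(i,j)$ and $(j,i)$. A group $\{i\}$ yields the record $(i,u)$ if $2x_i'-x_i$ is the state of a class $u$. Other groups yield nothing. For $h=1$, the record $(i,u)$ appears exactly when $i$ meets a member of $u$ and $x_i\ne x_u$. For $h>1$, records may be missing or false.

Algorithm~\ref{alg1} is meant for a fixed network, and does not need $K$. In both algorithms the output is arbitrary while it is undefined.

\begin{algorithm}[ht]
\caption{Detection from Frequencies ($h=1$)}\label{alg1}
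\begin{algorithmic}[1]
\STATE For $i\in\V_r$ and units $u\ne i$, let $N_{iu}$ count the records $(i,u)$ up to time $t$, and let $E_{iu}$ count the times $s<t$ with $x_i(s)\ne x_u(s)$. Put $f_{iu}=N_{iu}/E_{iu}$ and $E_{\min}=\min E_{iu}$.
\STATE Join $i,j\in\V_r$ if $|f_{ia}-f_{ja}|\le E_{\min}^{-1/4}$ for all $a\in\V_r\setminus\{i,j\}$. The connected components define $\hat\C$ on $\V_r$.
\STATE Set $\hat\omega_{kl}=\sum N_{ij}/(2\sum E_{ij})$, summing over distinct regular $i,j$ with $\hat\C(i)=k$ and $\hat\C(j)=l$.
\STATE Give each class $u$ a label $l$ minimizing $\max_{i\in\V_r}\big|f_{iu}/|u|-2\hat\omega_{\hat\C(i)l}\big|$.
\end{algorithmic}
\end{algorithm}

Let $\mathcal A$ be the event that $x(t)$ is not a consensus at any finite time.

\begin{thm}\label{thm:fixed}(Fixed networks)
Suppose Assumption \ref{a1} holds and $h=1$.\\
(i) A.s.\ on $\mathcal A$, Algorithm~\ref{alg1} labels all regular agents and all pure classes correctly from some finite time on, and $\|\hat\Omega-\Omega\|=O(\sqrt{t^{-1}\log\log t})$, up to a permutation of labels.\\
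(ii) If $\PP(\mathcal A)<1$, no estimator converges a.s.\ to the partition of $\V_r$, or to $\Omega$, under two models in which that object differs (with $x(0)$ and $\V_s$ fixed).\\
(iii) Exchanging the labels of two members of a class does not change the law of the trajectory. Hence the labels in a class that is not pure are not identifiable.
\end{thm}

\begin{rmk}
Hypothesis (S) implies $J\ge2$, which makes $\mathcal A$ certain. Under (P), stubborn labels follow from regular ones. The model of \cite{xing20} also allows $n_{rk}=1$, and this case is covered as follows. If $n_r=2$, the partition is known. If $n_r\ge3$, any third regular agent distinguishes two agents with different labels, so Line~2 still works. For regular $i,j$ with different labels and any class $u$,
\[
w_d=p_{ij}/2,\qquad w_s=(p_{iu}+p_{ju})/(2|u|)-w_d,
\]
and we substitute $f$ for $p$. Thus finite-time recovery and a.s.\ convergence hold in every case treated by \cite[Theorem 5]{xing20}.
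\end{rmk}

For large networks, let $d_\theta(a,b)=(1-\theta)a+\theta b-a^{1-\theta}b^\theta\ge0$ and define
\begin{equation}\label{eq:D}
D=\min_{k\ne l}\max_{0\le\theta\le1}\sum_ud_\theta(p^k_u,p^l_u),\qquad
t(\alpha)=t_0+\frac{\alpha\log n}{D}.
\end{equation}
The sum runs over all units. Define $D_r$ in the same way with regular units only. Under Assumption~\ref{a2}, $c/n\le D_r\le D\le C/n$; for the first inequality take $\theta=1/2$.

\begin{asmp}\label{a3}
There is $\sigma=o(n)$ such that, a.s., no regular agent ever has the state of a class with more than $\sigma$ members.
\end{asmp}

\begin{rmk}
Assumption~\ref{a3} holds for every $x(0)$ if $n_s=o(n)$. It also holds if the stubborn states are distinct, or if they are $\pm1$ and the regular agents start in $(-1,1)$. Section~\ref{sec:ex} shows that it cannot be dropped from the next theorem.
\end{rmk}

\begin{algorithm}[ht]
\caption{Detection at the Optimal Rate}\label{alg2}
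\textbf{Input:} $K$ and the sampled states. Put $\eta=1/(h\log n)$ and $L=h\lceil n\sqrt{\log n}/h\rceil$.
\begin{algorithmic}[1]
\STATE \textbf{Waiting.} Let $\tau$ be the first sampling time with $M(\tau)\le\eta^2n$, and $\tau'=\tau+L$. Let $N^0_{iu}$ count the records between $\tau$ and $\tau'$.
\STATE \textbf{Rough clustering.} Let $\hat P$ be the Frobenius projection of $(n^2/L)[N^0_{ij}]_{i,j\in\V_r}$ onto
\[
\mathcal K=\big\{[\langle y_i,z_j\rangle]_{i,j\in\V_r}:\ \|y_i\|^2,\|z_j\|^2\le\log\log n\big\}.
\]
Choose $K$ rows of $\hat P$ as centers, minimizing the sum of squared distances from the rows to their nearest centers. Call the resulting groups $G_1,\dots,G_K$.
\STATE \textbf{Rates.} Put $\tilde p^k_u=\sum_{i\in G_k}N^0_{iu}/(L|G_k|)$. Let $a_-$ and $a_+$ be the minimum and maximum over $k,l$ of $\sum_{j\in G_l}\tilde p^k_j/|G_l|$. Let $\hat p^k_u$ be the point of $[a_-|u|/2,\,2a_+|u|]$ nearest to $\tilde p^k_u$.
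\STATE \textbf{Labels.} At sampling times $t\in(\tau',\bar t\,]$, with $N^1_{iu}$ counting the records since $\tau'$, label regular agents $i$ and classes $u$ by
\begin{align*}
\hat\C(i)&=\arg\max_k\sum_{u'}\big[N^1_{iu'}\log\hat p^k_{u'}-(t-\tau')\hat p^k_{u'}\big],\\
\hat\C(u)&=\arg\max_k\sum_{j\in\V_r}\big[N^1_{ju}\log\hat p^k_j-(t-\tau')|u|\hat p^k_j\big].
\end{align*}
After $\bar t$, keep the last output.
\end{algorithmic}
\end{algorithm}

The set $\mathcal K$ consists of the off-diagonal blocks of positive semidefinite matrices with diagonal entries at most $\log\log n$. So Line~2 is a semidefinite program followed by a search over at most $n^K$ choices. The scores in Line~4 are updated recursively.

We say that the regular labels are \emph{random} if they are uniformly distributed subject to the sizes $n_{rk}$, with everything else fixed and known. This does not affect $t_0$ or $D$. Random stubborn labels are defined likewise.

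\begin{thm}\label{thm:main}(Optimal error and sharp threshold)
Suppose Assumptions \ref{a1}--\ref{a3} hold and $h=n^{o(1)}$. Fix $\alpha,\varepsilon>0$.\\
(i) For every labeling, w.h.p.\ Algorithm~\ref{alg2} has $\err\le n^{1-\alpha+\varepsilon}$ at all sampling times $t\ge t(\alpha)$.

Now let the regular labels be random, and take any estimator based on $x(0),x(1),\dots,x(t)$.\\
(ii) If $\alpha<1$ and $t\le t(\alpha)$, then w.h.p.\ $\err\ge n^{1-\alpha-\varepsilon}$.\\
(iii) If $0<t\le t_1$, then w.h.p.\ $\err\ge n_r-\max_kn_{rk}-o(n)$.

In particular, the sharp threshold for exact recovery of the regular labels is
\begin{equation}\label{eq:tstar}
t^*=\frac{\log(n/m)}{\lambda}+\frac{\log n}{D}.
\end{equation}
\end{thm}

\begin{rmk}
The bound in (iii) is attained by giving all agents the same label. Parts (ii) and (iii) do not use Assumption~\ref{a3}. Without that assumption, the proof gives (i) with $D_r$ in place of $D$, provided the algorithm uses only regular units.
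\end{rmk}

The last theorem treats stubborn labels and parameters, and identifies the finite recovery time. Put
\[
t^{**}=t_0+\max\Big\{\frac{\log n}{D},\frac{\log(J+1)}{D_r}\Big\}.
\]

\begin{thm}\label{thm:all}(Stubborn labels, parameters, and recovery time)
Suppose Assumptions \ref{a1}--\ref{a3} hold and $h=1$. Fix $\varepsilon\in(0,1)$.\\
(i) If all classes are pure, w.h.p.\ Algorithm~\ref{alg2} labels all $n$ agents correctly for all $t\ge(1+\varepsilon)t^{**}$.\\
(ii) At $t\le(1-\varepsilon)t^{**}$, every estimator of all labels fails w.h.p.\ in each of two cases: (a) the regular labels are random, and $n_s=o(n)$ or $J\le n^{o(1)}$; (b) the stubborn labels are random, the stubborn states are distinct, and each community has at least $c_0n$ stubborn agents.\\
(iii) For deterministic $t\in[(1+\varepsilon)t^*,\bar t\,]$, Line~3 of Algorithm~\ref{alg1} with the labels of Algorithm~\ref{alg2} gives $\hat\omega_{kl}/\omega_{kl}=1+O_P(t^{-1/2})$.\\
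(iv) Use Algorithm~\ref{alg2} while $E_{\min}<n^9$, and Algorithm~\ref{alg1} afterwards. Let $T_{\rm rec}$ be the first time from which $\err=0$ forever. Then $T_{\rm rec}<\infty$ a.s.\ on $\mathcal A$. For random regular labels, $T_{\rm rec}/t^*\to1$ in probability.
\end{thm}

\section{EXAMPLES}\label{sec:ex}

\textbf{Two equal communities.} Let both communities have size $n/2$, with $n_s=o(n)$, $w_s=(1+\rho)/n^2$, and $w_d=(1-\rho)/n^2$, for fixed $0<|\rho|<1$. Then $\lambda\sim2/n$ and $D\sim2(1-\sqrt{1-\rho^2})/n$, so
\[
t^*\sim\frac n2\Big(\log\frac nm+\frac{\log n}{1-\sqrt{1-\rho^2}}\Big).
\]
For $\rho=4/5$, the threshold is $\frac54n\log n$ if the initial states are distinct. It is $\frac74n\log n$ if two stubborn agents disturb an otherwise unanimous group.

\textbf{Comparison with time averaging.} In the same model, give each community $N=n/2-1$ regular agents, with $N$ even, and one stubborn agent. The stubborn states are $1$ in community~1 and $-1$ in community~2, so (S) holds. In each community, half of the regular agents start at $1/2$ and half at $-1/2$. The rule of \cite{xing20,xing23} labels $i$ by the sign of $s_i-\bar s$, where $s_i$ is the average of $x_i(0),\dots,x_i(t)$ and $\bar s$ is the mean of $s_i$ over $\V_r$. We show that it fails w.h.p.\ at any deterministic $t$ with $t/n\to\infty$ and $t=o(n^2)$.

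Let $A_\pm$ be the halves of $\V_{r1}$ that start at $\pm1/2$. Put
\[
U_1=\sum_{i\in A_+}x_i-\sum_{i\in A_-}x_i,\qquad U_2=\sum_{i\in\V_{r1}}x_i-\sum_{i\in\V_{r2}}x_i .
\]
These processes have bounded increments and start at $N/2$ and $0$. Their conditional drifts are $-U_1/n$ and $-\kappa U_2+2N(w_s-w_d)$, where $\kappa=1/n-N(w_s-w_d)\ge(1-|\rho|)/n$. Solving the two recursions gives $U_1(t+1),U_2(t+1)=o(n)+O_P(\sqrt t)=o_P(n)$. Summing the recursions then gives
\[
\sum_{r\le t}U_1(r)=nN/2+o_P(n^2),\qquad\sum_{r\le t}U_2(r)=o_P(n^2).
\]
The mean of $(t+1)(s_i-\bar s)$ over $A_\pm$ equals $\sum_{r\le t}(\pm U_1(r)+U_2(r)/2)/N=\pm n/2+o_P(n)$. Hence the rule splits $\V_{r1}$ w.h.p.

\textbf{The role of Assumption~\ref{a3}.} Let $w_s=2w_d$ and fix $0<\gamma<1/200$. Take $\gamma n$ regular agents with random labels in two equal groups. Half of them start at $0$ and half at $1$. All other agents are stubborn, with state $0$ and label $1$. Here $t_0=O(n)$. Since $w_d\ge1/(2n^2)$, the stubborn class alone gives $D\ge1/(24n)$. So $t^*\le(24+o(1))n\log n$.

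A regular agent meets another regular agent with probability at most $4\gamma/n$ per step. It therefore meets none up to time $n\log n/(8\gamma)>25n\log n$ with probability at least $n^{-1/2-o(1)}$. For two agents, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, the number of such agents starting at $0$ tends to infinity in probability in each community. Their states stay at $0$, so their labels are exchangeable given the trajectory. Exact recovery thus fails w.h.p.\ at a time beyond \eqref{eq:tstar}.

\section{CONCLUSION}\label{sec:end}

The optimal recovery time for block gossip dynamics is the sum of two terms: the time for disagreement to spread, and the time for every agent to reveal its label. We obtained both with sharp constants, together with the optimal error exponent in between, and without hypotheses (S) and (P). Our algorithms use exact states, as in the problem of \cite{xing20}, whereas time averaging also tolerates observation noise \cite{xing23}. We have not treated noisy observations, nor found the sharp constant when Assumption~\ref{a3} fails.

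\section*{APPENDIX}

\subsection*{A. Proof of Theorem \ref{thm:ties}}

The following lemma is an elementary relative of the entropy inequalities for sums in torsion-free groups \cite{tao}.

\begin{lem}\label{lem:coll}
Let $X,X'$ be independent with a finitely supported law $\mu$ on $\mathbb R$. Let $q=\|\mu\|^2=\PP(X=X')$, and let $\nu$ be the law of $(X+X')/2$. Then $\|\nu\|^2\le q\,(1-(1-q)/24)$.
\end{lem}

\begin{proof}
Let $r(d)=\PP(X-X'=d)$. Since $q-r(d)=\frac12\|\mu-\mu(\cdot+d)\|^2$, we have $r\le q$, and $\sqrt{q-r}$ is subadditive. The finite set $A=\{d:r(d)\ge7q/8\}$ contains $0$, and $r\ge q/2$ on $A+A\supseteq A$. As for any finite nonempty set of reals, $|A+A|\ge2|A|-1$. So $y=\sum_{d\notin A}r(d)$ satisfies
\[
y\ge(|A|-1)q/2\ge(1-y-q)/2,
\]
that is, $y\ge(1-q)/3$. Finally, $\|\nu\|^2=\sum_dr(d)^2\le q(1-y/8)$.
\end{proof}

Put $\delta=1/\log n$.

\emph{Step 1: disagreement does not spread early.} Let $\phi$ be the Perron vector for $\lambda$, with largest entry $1$. It is constant on communities, and its least entry is $\phi_0\ge c_0^2$. Extend it to $\V_s$ by community. Then $\sum_{j\in\V_r}p_{ij}\phi_j=\lambda\phi_i$ for all $i\in\V$.

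Let $\I(t)=\{i:x_i(t)\ne v\}$. Let $\I^+(t)$ be the increasing set that starts at $\I(0)$ and gains a regular agent whenever that agent meets a member. By induction, $\I(t)\subseteq\I^+(t)$. The weight $\Phi^+=\sum_{i\in\I^+}\phi_i$ has conditional drift at most $\lambda\Phi^+$, so $\E\Phi^+(t)\le me^{\lambda t}$. If $t_1>0$, then $me^{\lambda t_1}\le\delta^2n$, and
\begin{equation}\label{eq:early}
\PP(|\I^+(t_1)|\ge\delta n)\le\delta/\phi_0 .
\end{equation}
This proves (i).

\emph{Step 2: it spreads on time.} Let $S$ be the first time that $|\I|\ge\delta n$ or $\I=\emptyset$. We claim that w.h.p.
\begin{equation}\label{eq:S}
\I(S)\ne\emptyset,\qquad S\le t_0+o(n\log n).
\end{equation}
We may assume $m<\delta n$. If a member of $\I$ meets a nonmember, it remains a member, and the other agent joins if it is regular. So $\I$ can shrink, by at most two agents, only when two members meet. Before $S$, it grows by one with probability at least $c|\I|/n$, and shrinks with probability at most $C|\I|^2/n^2\le C\delta|\I|/n$. For $\zeta=\delta^{1/3}$ and large $n$, we have $c(1-\zeta)\ge C\delta\zeta^{-2}$. Hence $\zeta^{|\I(t\wedge S)|}$ is a supermartingale, and $\I$ is empty at $S$ with probability at most $\zeta$.

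Let $\Phi=\sum_{i\in\I}\phi_i$. Define $g(y)=\log y-1/y$ for $y\ge\phi_0$, and $g(0)=g(\phi_0)$. For $y\ge\phi_0$ and $0<z\le1$,
\[
g(y+z)-g(y)\ge\frac z{y+z}+\frac z{y(y+z)}\ge\frac zy .
\]
A shrinking step lowers $g(\Phi)$ by at most $C/\Phi$. Before $S$, the drift of $g(\Phi)$ is therefore at least
\[
\frac1\Phi\Big(\sum_{i\in\I}\sum_{j\in\V_r\setminus\I}p_{ij}\phi_j-\frac{C|\I|^2}{n^2}\Big)\ge\lambda-\frac{C\delta}n .
\]
Also $g(\Phi)\le\log n$ and $g(\Phi(0))\ge\log m-C$. Optional stopping gives
\[
\E S\le\frac{\log(n/m)+C}{\lambda-C\delta/n}=t_0+O(n).
\]
By \eqref{eq:early} and the bound on extinction, $\PP(S<t_1)=o(1)$. Thus
\[
\E(S-t_1)^+\le\E S-t_1+t_1\PP(S<t_1)=o(n\log n),
\]
and Markov's inequality yields \eqref{eq:S}. When $\I(S)\neq\emptyset$, either $S=0$ or $|\I(S)|=\lceil\delta n\rceil$. In both cases no state is held by more than $n-\delta n$ agents at time $S$.

\emph{Step 3: it enters each community.} Let $\mu_k(t)$ be the empirical law of the states in $\V_{rk}$, and $q_k=\|\mu_k\|^2$. We claim that w.h.p.\ $q_k\le1-\delta^3$ at some time in $[S,S+\delta n/4]$.

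Let $v_k$ be a most common state in $\V_{rk}$ at time $S$, and let $y(t)$ count the agents of $\V_{rk}$ with another state. During this interval, at least $\delta n/2$ agents of $\V$ have states other than $v_k$. While $y<\delta^3n$, it therefore increases by one with probability at least $c\delta$. It decreases, by at most two, with probability at most $C\delta^3$. By optional stopping, the time needed to reach $\delta^3n$, truncated at the end of the interval, has mean $O(\delta^2n)$. So the level is reached with probability $1-O(\delta)$. At that time $v_k$ is still a most common state, and $q_k\le\max_z\mu_k(z)\le1-\delta^3$.

\emph{Step 4: ties decay.} Fix $k$ and drop the index from $\mu_k$ and $q_k$. Let $\mu^j$ be the image of $\mu$ under $z\mapsto(z+x_j)/2$. The conditional drift of $\mu$ is $\sum_{j\in\V}2\omega_{k\C(j)}(\mu^j-\mu)$. Since $\|\mu^j\|=\|\mu\|$, we have $\langle\mu,\mu^j-\mu\rangle\le0$ for every $j$. The mean of $\mu^j$ over $j\in\V_{rk}$ is the law $\nu$ of Lemma~\ref{lem:coll}, and $\langle\mu,\nu\rangle\le\|\mu\|\|\nu\|\le q-q(1-q)/48$. One step changes $\mu$ by at most $4/n_{rk}$ in $\ell^1$. Hence $|q(t+1)-q(t)|\le C/n$ and
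\[
\E[q(t+1)-q(t)\mid\F_t]\le-\frac cn\,q(t)(1-q(t))+\frac C{n^2}.
\]
By Azuma's inequality, w.h.p.\ the martingale part of $q$ stays within $\pm n^{-1/3}$ up to $\bar t$. On this event, for all $s\le t\le\bar t$,
\begin{equation}\label{eq:q}
q(t)\le q(s)-\frac cn\sum_{r=s}^{t-1}q(r)(1-q(r))+3n^{-1/3}.
\end{equation}

Suppose $b=\min\{q(s),1-q(s)\}\ge n^{-1/4}$ and $s\le\bar t/2$. Then $q$ falls to $q(s)-b/2$ or below within $\lceil4n/c\rceil$ steps. Otherwise \eqref{eq:q} keeps $q$ in $[b/2,1-b/2]$ during these steps, so $q(1-q)\ge b/4$. Then \eqref{eq:q} forces a fall of at least $b-3n^{-1/3}\ge b/2$, a contradiction.

Each such fall multiplies $(1-q)/q$ by at least $3/2$. Starting from Step~3, we reach $q\le\eta^4/2$ within $O(n\log(1/\eta))=o(n\log n)$ steps. By \eqref{eq:q}, $q\le\eta^4$ from then until $\bar t$. Since $M\le n\max_k\sqrt{q_k}$, this proves (ii). Since also $q_k\le M/n_{rk}$, \eqref{eq:q} gives (iii). \hfill$\blacksquare$

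\subsection*{B. Proof of Theorem \ref{thm:fixed}}

Fix $i\in\V_r$ and a unit $u\ne i$. Let $I_s$ be the indicator of $x_i(s)\ne x_u(s)$. If $I_s=0$ and $x(s)$ is not a consensus, some agent $j$ has a different state. A meeting of $i$ and $j$ then makes $I_{s+1}=1$. So on $\mathcal A$,
\[
I_s+\E[I_{s+1}\mid\F_s]\ge p_{\min}:=\min_{a,b}p_{ab}\quad\text{for all }s.
\]
The strong law for bounded martingale differences gives $\liminf E_{iu}/t\ge p_{\min}/2$ a.s.\ on $\mathcal A$.

The variable $I_s$ is known before the pair at step $s$ is drawn. So the indicators of the record $(i,u)$ at the successive times with $I_s=1$ are independent Bernoulli$(p_{iu})$ variables. If there are only finitely many such times, extend the sequence by independent copies. The law of the iterated logarithm gives $f_{iu}-p_{iu}=O(\sqrt{t^{-1}\log\log t})$ a.s.\ on $\mathcal A$.

The threshold in Line~2 is of order $t^{-1/4}$, so agents with equal labels are eventually joined. If $\C(i)\ne\C(j)$, Assumption~\ref{a1} provides a regular $a\ne i,j$ with $p_{ia}\ne p_{ja}$, so they are eventually not joined. From then on, $2\hat\omega_{kl}$ is a weighted mean of frequencies with limit $2\omega_{kl}$, and inherits their rate. For a pure class $u$ with label $l$, we have $f_{iu}/|u|\to2\omega_{\C(i)l}$. The columns of $\Omega$ are distinct, so Line~4 is eventually correct. This proves (i).

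If $\PP(\mathcal A)<1$, some finite list of pairs leads to a consensus, which is absorbing. The resulting infinite trajectory has positive probability under every model. On it an estimator cannot converge a.s.\ to two different limits, which proves (ii). The exchange in (iii) preserves every $p_{iu}$, and these numbers determine the law of the trajectory. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{thm:main}(i)}

A \emph{block} consists of the $h$ steps between two sampling times. For a block and a regular agent $i$, let $R_{iu}$ indicate the record $(i,u)$. Note that $\sum_uR_{iu}\le1$. Let $Y_{iu}$ count the meetings of $i$ with members of $u$, with $Y_{ii}=0$.

\begin{lem}\label{lem:dec}
Conditionally on the past, if a block starts with $M\le C_1\eta n$, then
\[
\E\sum_{j\in\V_r}|R_{ij}-Y_{ij}|\le\frac{Ch}{n\log n},\qquad
\E\sum_u|R_{iu}-Y_{iu}|\le\frac{Ch}n\Big(\frac1{\log n}+\frac\sigma n\Big).
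\]
\end{lem}

\begin{proof}
Compute the midpoint of each drawn pair from the states at the start of the block. Call a step \emph{spoiled} if some two steps of the block share an agent, or if another step with a regular endpoint has the same midpoint. For any value $z$ and agent $j$, at most $M$ regular agents have state $2z-x_j$. So, given its own pair, a step is spoiled with probability at most $Ch^2/n+ChM/n\le C/\log n$.

An unspoiled meeting of $i$ is its only meeting in the block. It is recorded correctly if the two states differ, and gives no record otherwise. An agent without meetings has no record. Each sum is thus at most twice the number of spoiled meetings of $i$, plus the number of meetings with units in that sum which were tied with $i$ at the start. The first number has mean at most $Ch/(n\log n)$. The second has mean at most $ChM/n^2$ for regular units, and $Ch\sigma/n^2$ for classes.
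\end{proof}

Let $\tau^*$ be the first sampling time after $\tau$ with $M>C_1\eta n$. By Theorem~\ref{thm:ties}, w.h.p.
\begin{equation}\label{eq:tau}
\tau'\le t_3:=t_2+h+L=t_0+o(n\log n),\qquad\tau^*>\bar t .
\end{equation}

\emph{Step 1: counts.} Let $Y^0$ be the matrix of true meeting counts between $\tau$ and $\tau'$, and let $p=[p_{iu}]$. These $L$ draws are independent given $\F_\tau$. For sign vectors $y,z$, each draw contributes at most $2$ in absolute value to $y^TY^0z$. Hoeffding's inequality and a union bound over at most $4^n$ choices give $\|Y^0-\E Y^0\|_{\infty\to1}\le4\sqrt{nL}$ w.h.p. The matrices $\E Y^0$ and $Lp$ differ only in the entries $(i,i)$, by $O(L/n)$ in total. Apply Lemma~\ref{lem:dec} to the blocks that start before $\tau^*$, and use Markov's inequality. We obtain, w.h.p.,
\begin{equation}\label{eq:cut}
\|N^0-Lp\|_{\infty\to1}=o(L),\qquad
\big\|[N^0_{ij}-Lp_{ij}]_{i,j\in\V_r}\big\|_{\infty\to1}\le\frac{CL}{(\log n)^{1/4}} .
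\end{equation}

\emph{Step 2: rough clustering.} Grothendieck's inequality (see \cite{gv}) states that $|\sum_{i,j}A_{ij}\langle y_i,z_j\rangle|\le2\|A\|_{\infty\to1}$ for every real matrix $A$ and all vectors of norm at most one. Let $P=n^2[p_{ij}]_{i,j\in\V_r}$, and let $\tilde P$ be the matrix projected in Line~2. With $e_k$ the unit vectors of $\mathbb R^K$, we have $P_{ij}=\langle e_{\C(i)},2n^2\Omega e_{\C(j)}\rangle$. So $P\in\mathcal K$ for large $n$. Since $\mathcal K$ is convex, the projection inequality and \eqref{eq:cut} give
\[
\|\hat P-P\|^2\le\langle\hat P-P,\tilde P-P\rangle\le4(\log\log n)\|\tilde P-P\|_{\infty\to1}=o(n^2).
\]

In each community, choose the row of $\hat P$ closest to the corresponding row of $P$. These centers have cost at most $4\|\hat P-P\|^2$, so the optimal cost is $o(n^2)$. Rows of $P$ from different communities are at distance at least $c\sqrt n$. For all but $o(n)$ agents, the assigned center is within $c\sqrt n/3$ of the agent's row of $P$. Two such agents from different communities cannot share a center. There are $K$ centers and $K$ communities, so after relabeling, $G_k$ differs from $\V_{rk}$ in $o(n)$ agents.

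\emph{Step 3: rates.} Apply the first bound in \eqref{eq:cut} to the indicator of $G_k$ and an arbitrary sign vector. Together with Step~2, this gives $\sum_u|\tilde p^k_u-p^k_u|=o(1/n)$. Hence $a_-\sim2\min\omega_{kl}$ and $a_+\sim2\max\omega_{kl}$. The interval in Line~3 then contains $p^k_u$, so moving $\tilde p^k_u$ into it does not increase the error. Thus w.h.p.
\begin{equation}\label{eq:rates}
\sum_u|\hat p^k_u-p^k_u|=o(1/n),\qquad\hat p^k_u\asymp|u|/n^2 .
\end{equation}
All $o(\cdot)$ terms here and below can be taken deterministic and uniform in the agents.

\emph{Step 4: tests.} Condition on $\F_{\tau'}$, with $\tau'\le t_3$ and \eqref{eq:rates}. Fix $i\in\V_{rk}$ and $l\ne k$, and let $\theta$ attain the maximum in \eqref{eq:D} for $k,l$. Let $Z(t)$ be the score of $l$ minus the score of $k$ for agent $i$. The ratios $\xi_u=\hat p^l_u/\hat p^k_u$ lie in $[c,C]$. For a block starting at $t<\tau^*$,
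\begin{align*}
\E\big[e^{\theta(Z(t+h)-Z(t))}\mid\F_t\big]
&=e^{-\theta h\sum_u(\hat p^l_u-\hat p^k_u)}\Big(1+\sum_u\E[R_{iu}\mid\F_t](\xi_u^\theta-1)\Big)\\
&\le\exp\Big(-h\sum_ud_\theta(\hat p^k_u,\hat p^l_u)+o(h/n)\Big)\le e^{-hD'},
\end{align*}
where $D'=(1-o(1))D$. The first inequality uses Lemma~\ref{lem:dec} and \eqref{eq:rates}. The second uses \eqref{eq:rates} and the bounded gradient of $d_\theta$ on the convex cone $c\le a/b\le C$.

So $\exp(\theta Z(t)+(t-\tau')D')$, stopped at $\tau^*$, is a nonnegative supermartingale along sampling times. By its maximal inequality, the probability that $Z(t)\ge0$ at some sampling time in $[t(\alpha),\tau^*]$ is at most
\[
e^{-(t(\alpha)-t_3)D'}=n^{-\alpha+o(1)}.
\]
The expected number of regular agents misclassified at any such time up to $\bar t$ is at most $n^{1-\alpha+o(1)}$. Markov's inequality and \eqref{eq:tau} finish the proof. \hfill$\blacksquare$

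\subsection*{D. Proof of Theorem \ref{thm:main}(ii) and (iii)}

We give the estimator extra information. At each step $s<t_1$, reveal the drawn pair if it intersects $\I^+(s)$, and otherwise reveal only that it does not. A hidden step involves only agents with state $v$, so these data determine the trajectory up to $t_1$. Their likelihood is a product of factors $w_{ij}$ for revealed pairs and $\sum_{i,j\notin\I^+(s)}w_{ij}$ for hidden steps.

Put $B=\I^+(t_1)$ if $t_1>0$, and $B=\emptyset$ otherwise. Regular agents outside $B$ occur in no revealed pair and in no set $\I^+(s)$ with $s<t_1$. So the likelihood is invariant under permutations of their labels. By \eqref{eq:early}, $|B|\le n/\log n$ w.h.p.

For (iii), reveal also the labels in $B$. The remaining labels are then uniform subject to their counts. By the variance bound for the hypergeometric law, each estimated group $\hat\V_a\subseteq\V_r$ satisfies $|\hat\V_a\cap\V_{rk}|=|\hat\V_a|n_{rk}/n_r+o_P(n)$. Under every matching of labels, at most $\max_kn_{rk}+o_P(n)$ agents are correct.

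For (ii), we may assume $\alpha+\varepsilon<1$. Let $T=(\alpha+\varepsilon/2)D^{-1}\log n$, and let $Q$ be an independent Poisson$(T)$ variable. Reveal the pair of units drawn at each of the $Q$ steps from time $t_1$ on. W.h.p.\ $t_1+Q\ge t(\alpha)$, so it suffices to treat estimators based on the revealed data.

Condition on the labels and on $\F_{t_1}$. Let $k,l$ attain the minimum in \eqref{eq:D}. Choose $H_k\subseteq\V_{rk}\setminus B$ and $H_l\subseteq\V_{rl}\setminus B$, each of size $\lfloor n/\log^2n\rfloor$, and put $H=H_k\cup H_l$. The numbers of draws of different unordered pairs of units in the $Q$ steps are independent Poisson variables. For $i\in H$ and $u\notin H$, call this number $Y_{iu}$; its mean is $Tp_{iu}$. For $i\in H_k$, define
\[
Z_i=\sum_{u\notin H}\big[Y_{iu}\log(p^l_u/p^k_u)-T(p^l_u-p^k_u)\big].
\]
For $i\in H_l$, exchange $k$ and $l$. The variables $Z_i$ are independent.

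For $i\in H_k$, the function $\log\E e^{\theta Z_i}=-T\sum_{u\notin H}d_\theta(p^k_u,p^l_u)$ is strictly convex and vanishes at $0$ and $1$. Its minimum, at some $\theta\in(0,1)$, is at least $-TD$. Under the law tilted by $e^{\theta Z_i}$, the variable $Z_i$ is a centered compound Poisson variable with bounded jumps. Its variance is $\beta^2\asymp\log n$, by Assumption~\ref{a2}. The cumulants of $Z_i/\beta$ of order at least three tend to zero, so $Z_i/\beta$ is asymptotically standard normal. The tilted probability of $0\le Z_i\le\beta$ therefore exceeds $1/4$ for large $n$. Undoing the tilt,
\[
\PP(Z_i\ge0)\ge\tfrac14e^{-TD-\beta}=n^{-\alpha-\varepsilon/2-o(1)} .
\]
The same bound holds in $H_l$.

Call $i\in H$ \emph{ambiguous} if $Z_i\ge0$ and none of the $Q$ draws pairs $i$ with an element of $H$, itself included. The second condition is independent of the variables $Z_j$, and fails with probability $O(T|H|/n^2)=o(1)$. By binomial concentration and Markov's inequality, w.h.p.\ each of $H_k,H_l$ contains at least $a=\lceil n^{1-\alpha-3\varepsilon/4}\rceil$ ambiguous agents.

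Match $a$ of them in $H_k$ with $a$ in $H_l$, and exchange the labels in any subset of these pairs. The community sizes and the likelihood before $t_1$ do not change. The likelihood of the $Q$ draws is multiplied by $\prod e^{Z_i+Z_j}\ge1$, taken over the exchanged pairs, because the terms containing $T$ cancel. So w.h.p.\ the true labeling has posterior probability at most $2^{-a}$.

At most $K!(nK)^d$ labelings are within error $d=\lceil n^{1-\alpha-\varepsilon}\rceil$ of a given estimate. Summing the posterior over those among them with posterior probability at most $2^{-a}$ gives
\[
\PP(\err\le d)\le o(1)+K!(nK)^d2^{-a}=o(1).
\]
This proves (ii). The threshold \eqref{eq:tstar} follows from (ii), and from (i) with $\alpha>1$ and $\varepsilon<\alpha-1$. \hfill$\blacksquare$

\subsection*{E. Proof of Theorem \ref{thm:all}}

(i) Let $u$ be a pure class with label $k$. A step yields at most one record involving $u$. The record $(j,u)$ has conditional probability $|u|p^k_j$ if $x_j\ne x_u$, and zero otherwise. Between $\tau'$ and $\tau^*$, the second case concerns at most $C_1\eta n$ agents $j$. The calculation in Step~4 of Appendix~C therefore applies to the scores of $u$, with $D'$ replaced by $|u|D_r(1-o(1))$.

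Put $T=(1+\varepsilon)t^{**}-t_3$. For large $n$, we have $TD_r\ge(1+\varepsilon/2)\log(J+1)$ and $TD_r\ge c\log n$. So the union bound $JKe^{-(1-o(1))TD_r}$ over classes and wrong labels tends to zero. The regular agents are covered by Appendix~C, with the same permutation of labels.

(ii) In case (a), $t^{**}\sim t^*$, since $0\le D-D_r\le Cn_s/n^2$. Theorem~\ref{thm:main}(ii) applies.

In case (b), $m\ge n_s-1$, so $t_0=O(n)$ and $t^{**}\sim D_r^{-1}\log n$. Repeat Appendix~D with $t_1=0$, $T=(1-\varepsilon/2)D_r^{-1}\log n$, a pair $k,l$ attaining $D_r$, and sets $H_k,H_l$ of stubborn agents. For a draw with no regular endpoint, reveal only that fact; its probability is invariant under the exchanges. The sum defining $Z_i$ now runs over $\V_r$, and we call $i$ ambiguous whenever $Z_i\ge0$. This has probability at least $n^{-1+\varepsilon/2-o(1)}$. So w.h.p.\ the true labeling has posterior probability at most $2^{-n^{\varepsilon/4}}$. Every estimator succeeds with probability at most $o(1)+K!\,2^{-n^{\varepsilon/4}}$.

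(iii) W.h.p.\ the labels are correct, so we may take the sums over the true communities. The martingale $\sum(N_{ij}-p_{ij}E_{ij})$ has increments bounded by $2$, and is thus $O_P(\sqrt t)$. By Theorem~\ref{thm:ties}(ii), w.h.p.\ $\sum p_{ij}E_{ij}\ge c(t-t_2)\ge c\varepsilon t/(1+\varepsilon)$. The ratio of these two sums is $\hat\omega_{kl}/\omega_{kl}-1$.

(iv) Appendix~B shows that $E_{\min}\to\infty$ a.s.\ on $\mathcal A$, so $T_{\rm rec}<\infty$ there by Theorem~\ref{thm:fixed}. Apply Hoeffding's inequality to the Bernoulli sequences of Appendix~B. With probability at least $1-2n^2\sum_{s\ge n^9}e^{-2s^{1/3}}$, we have $|f_{iu}-p_{iu}|\le E_{iu}^{-1/3}$ for all pairs and all times with $E_{iu}\ge n^9$. For large $n$ and $E_{\min}\ge n^9$,
\[
2E_{\min}^{-1/3}\le E_{\min}^{-1/4}<c_0/n^2 .
\]
For regular $i,j$ with different labels, some regular $a\ne i,j$ has $|p_{ia}-p_{ja}|\ge2c_0/n^2$. So w.h.p.\ Algorithm~\ref{alg1} has $\err=0$ at every time at which it is used. Theorem~\ref{thm:main}(i) now gives $T_{\rm rec}\le(1+\varepsilon)t^*+1$ w.h.p., and Theorem~\ref{thm:main}(ii) gives $T_{\rm rec}>(1-\varepsilon)t^*$ w.h.p. \hfill$\blacksquare$

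\end{document}
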